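# Convergent Facet Abstractions for Time-Constrained Temporal Logic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facet abstraction replaces a control system by a finite game. The controller picks a feedback law in the current cell, an adversary picks an exit facet, and each move is charged a bound on the exit time. We study when the value of this game converges to the true minimum time. We consider systems $\dot x=h(x)+Bu$ in dimension $N\ge2$, with $C^1$ drift, constant $B$ and a compact convex input set, and co-safe temporal logic specifications over rectangular regions. The minimum time is taken over trajectories that cross the region boundaries transversally. We construct one sequence of triangulations, depending only on $N$ and on one actuated direction $b$, and cut it along the region boundaries. On this sequence the value converges almost everywhere to the minimum time, for every specification, provided that for a dense set of inputs the velocity is almost nowhere parallel to $b$. One input is enough, and the controller has no memory besides the automaton of the formula. If all velocities are parallel to $b$, fine triangulations overestimate suitable reachability times by any prescribed factor below $N$. No fixed finite family of facet directions works for all systems. We give no rate of convergence.

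## 1. Introduction

A common way to control a continuous system from a temporal logic formula is to divide the state space into cells and steer from cell to cell. The local task is to leave a cell through prescribed facets. It has been studied for affine systems on simplices (Habets et al., 2006; Roszak and Broucke, 2006) and for multi-affine systems on rectangles (Belta and Habets, 2006). The local solutions form a finite transition system, on which the formula is enforced with automata (Kloetzer and Belta, 2008). The method requires no integration of the dynamics, since its transitions come from sign conditions on the vector field.

Aydin Gol and Belta (2012) added deadlines to this method. They weight each transition by a bound on the exit time, and they solve a min-max shortest path problem on the product with an automaton for a syntactically co-safe LTL formula. The result is a set of initial states from which the deadline is guaranteed. They observe that splitting a cell may make the guarantee worse, and they search for good partitions by particle swarm optimization. This leaves open whether any choice of partitions recovers all the states from which the deadline can be met.

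There are two reasons to expect a negative answer. First, the adversary may choose any exit facet, so it can move along the partition in directions that the system never takes. Second, a worst-case exit time is charged in every cell. The average chord of a simplex in $\mathbb R^N$ is only $1/N$ of the longest parallel chord, and shrinking the simplex does not change this ratio.

In this paper we show that the answer is nevertheless positive. For systems $\dot x=h(x)+Bu$ with $C^1$ drift, we construct a sequence of triangulations that depends only on $N\ge 2$ and on one actuated direction $b$. Suppose that, for a dense set of inputs, the velocity is almost nowhere parallel to $b$. Then, for every formula, the certified time converges almost everywhere to the minimum time over trajectories that cross the region boundaries transversally (Theorem 1). No controllability is assumed, and the control authority may be arbitrarily small.

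Both difficulties are real. When all velocities are parallel to $b$, the factor $N$ cannot be avoided by fine triangulations (Theorem 2). Partitions with a fixed finite set of facet directions fail even for some fully actuated systems (Theorem 3). For multi-affine systems whose input has an effect, we obtain a necessary and sufficient condition for the existence of convergent triangulations (Corollary 1).

The closest completeness result for facet-based synthesis that we know is due to Lin and Broucke (2009). It treats reachability without deadlines for controllable affine systems with $N-1$ inputs, using subdivisions adapted to the system. Belta et al. (2005) treat fully actuated planar robots and unicycles. Boczko et al. (2007) use polygonal decompositions transverse to a vector field to approximate uncontrolled flows, and Maler and Batt (2008) discuss the spurious paths of rectangular abstractions.

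For abstractions of sampled systems, Mazo and Tabuada (2011) bound the minimum time, Reissig and Rungger (2019) prove convergence to the value function, and Liu (2019) proves robust decidability for temporal logic specifications. There a transition is obtained from a reachable set, may jump over many cells and has a known duration, so the two difficulties above do not arise. Ancona and Bressan (2007) construct nearly time-optimal piecewise constant feedbacks on patches that depend on the problem, without a certificate built from local exit times.

Section 2 collects background and Section 3 states the main theorem. Section 4 treats exit times and proves the lower bounds. Section 5 derives the main theorem from a statement about constant velocities, which Section 6 proves by constructing the triangulations. Section 7 gives two examples and Section 8 concludes.

## 2. Preliminaries

### 2.1 Co-safe linear temporal logic

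A syntactically co-safe LTL (scLTL) formula is built from atomic propositions and their negations with $\vee$, $\wedge$, $\mathcal U$ (until) and $\mathcal F$ (eventually). We do not use the next operator. A finite word is *good* for a formula $\Phi$ if all its infinite extensions satisfy $\Phi$. A deterministic finite automaton accepts the good words (Kupferman and Vardi, 2001). Repeating a letter, or deleting a repetition, does not change whether a word is good.

### 2.2 Complexes and meshes

A *complex* is a locally finite face-to-face tiling of $\mathbb R^N$, or of a slab, by convex polytopes. It is a *triangulation* if its cells are simplices. Given a vector $v$, draw an edge $q\to q'$ when $q$ and $q'$ share a facet whose normal $n$, pointing out of $q$, satisfies $n\cdot v>0$. The complex is *acyclic* if this graph has no cycle for any $v$. A *mesh* is an acyclic triangulation of $\mathbb R^N$ that has rational vertices and is invariant under a positive integer multiple of $\mathbb Z^N$.

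We use two standard subdivisions; see De Loera et al. (2010).

* **Lifting.** Take a locally finite set $V$ that contains the vertices of a complex, and heights $\omega:V\to\mathbb R$. Divide each cell $q$ into the linearity domains of the largest convex function on $q$ that is at most $\omega$ on $V\cap q$. The result is a complex, because the subdivision of a face depends only on the data on that face. A simplex that contains no new point is unchanged.
* **Pulling.** By induction on dimension, triangulate each face by coning from its lexicographically first vertex. This adds no vertices and commutes with translations. On each cell, the simplices obtained are the linearity domains of a convex function.

Both operations preserve acyclicity, by the argument of Edelsbrunner (1990). A new cycle would have to stay in one old cell. There the derivative of the convex function along $v$ increases strictly on every edge.

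For a finite spanning set $A\subset\mathbb Z^N\setminus\{0\}$ and a rational $\rho>0$, let $G(A,\rho)$ be the complex cut out by the hyperplanes $a\cdot x\in\rho\mathbb Z$, $a\in A$. Its cells are the linearity domains of the convex function
$$\chi(x)=\sum_{a\in A}\varphi(a\cdot x/\rho),\tag{1}$$
where $\varphi$ interpolates $t^2$ linearly between consecutive integers. Hence $G(A,\rho)$ is acyclic. Likewise, cutting a complex along hyperplanes preserves acyclicity. A translation in $\rho\mathbb Z^N$ changes $\chi$ by an affine function, so lifting rational periodic data with heights $\chi$ gives a periodic complex.

## 3. Problem formulation

Let $X\subset\mathbb R^N$, $N\ge2$, be a rectangle, and consider
$$\dot x=h(x)+Bu,\qquad x\in X,\quad u\in U,\tag{2}$$
where $h$ is $C^1$, $B$ is constant and $U$ is compact and convex. By changing $h$ away from $X$, we may assume that $h$ and its derivative are bounded on $\mathbb R^N$. A *grid* of finitely many hyperplanes $x_i=\text{const}$ divides $X$ into rectangles, each labelled by a proposition. The specification is an scLTL formula $\Phi$.

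**Definition 1.** A trajectory in the interior of $X$ is *regular* if its input is piecewise constant and it meets the grid hyperplanes finitely often, one at a time, transversally, and never at an endpoint or a switching time. Its word lists the labels of the rectangles it visits. The *minimum time* $T^*(x)\in[0,\infty]$ is the infimum of the durations of the regular trajectories from $x$ with a good word.

A regular trajectory stays regular, with the same word, under small changes of its initial state, input values and switching times.

**Definition 2.** Let $M$ be a triangulation of $\mathbb R^N$. The *cells* of the abstraction are the full-dimensional intersections $q$ of a simplex $\sigma\in M$ with a grid rectangle. For an affine feedback $k:q\to U$, put $f=h+Bk$. A facet $F$ of $q$, with outer unit normal $n_F$, is *blocked* if $n_F\cdot f<0$ on $F$. The other facets are *exit facets*. The *weight* of $k$ is
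$$w=\min_F\ \frac{H_F}{\min_{x\in q}n_F\cdot f(x)},\tag{3}$$
where $F$ ranges over the facets of $\sigma$ with a positive denominator, and $H_F$ is the height of $\sigma$ over $F$. The feedback is *admissible* if such a facet exists and no exit facet lies in $\partial X$.

Closed-loop trajectories reach an exit facet within time $w$. Formula (3) is the simplicial form of the cruder of the two bounds of Aydin Gol and Belta (2012), minimized over facets as in their Corollary 1.

In each move of the game, the controller chooses an admissible feedback and pays its weight. The adversary then moves to a neighbouring cell across an exit facet. The game stops when the word of the visited cells is good, and the cost is infinite if this never happens. Let $J_M(x)$ be the infimum of the costs that the controller can guarantee from the cell containing $x$. If several cells contain $x$, take the largest value.

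This is a reachability game on the finite product of the cells with the automaton of $\Phi$. Its value is computed by the fixed-point algorithm of Aydin Gol and Belta (2012), and strategies that depend only on the cell and the automaton state suffice. We may therefore use strategies with arbitrary memory to bound $J_M$.

**Problem 1.** Find triangulations $M$ for which the certified set $\{J_M<T\}$ approaches $\{T^*<T\}$.

A unit vector $b$ is an *input direction* if $BU$ contains a nontrivial segment parallel to $b$. The system is *steerable* with respect to $b$ if
$$Z_u=\{x\in X: h(x)+Bu\in\mathbb Rb\}$$
has measure zero for a dense set of $u\in U$.

**Theorem 1.** *For every $N\ge2$ there is a constant $c_N$ with the following property. For every unit vector $b$ there are periodic triangulations $\mathcal M_1,\mathcal M_2,\dots$ of $\mathbb R^N$, with simplex diameters tending to zero, such that for every system (2) with input direction $b$, every labelled grid and every scLTL formula, the values $J_R=J_{\mathcal M_R}$ satisfy:*

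*(a) $J_R\ge T^*$ almost everywhere.*

*(b) $\limsup_R J_R(x^R)\le(1+c_N)T^*(x)$ whenever $x^R\to x$. In particular, $J_R$ is eventually finite on each compact subset of $\{T^*<\infty\}$.*

*(c) If the system is steerable with respect to $b$, then $J_R\to T^*$ almost everywhere, and for every deadline $T$,*
$$\operatorname{vol}\big(\{J_R<T\}\,\triangle\,\{T^*<T\}\big)\to0 .$$

*The same holds if only constant feedbacks are allowed.*

The construction rests on long frusta with a small entrance. Such a frustum consists of one large simplex and a few thin ones, so its total weight is close to its true crossing time. Between two frusta, a short layer of fine cells lets the controller use the input direction to aim at the next entrance. This gives a mesh that works near one velocity. We place the meshes for different velocities in sparse families of slabs, so that the controller can reach the slab it needs and cross the others at negligible cost.

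## 4. Facet Reachability Problems

For a simplex $\sigma$ and a constant velocity $v\ne0$, let $w(\sigma,v)$ be the weight (3). Let $\dot\lambda_0,\dots,\dot\lambda_N$ be the derivatives of the barycentric coordinates along $v$, and put
$$\theta(\sigma,v)=\Big(\sum_i(-\dot\lambda_i)_+\Big)^{-1}.$$
The mean value in the next lemma is a classical property of simplices.

**Lemma 1.** *The simplex $\sigma$ contains a segment $x+[0,\theta]v$. The crossing time, averaged over the lines parallel to $v$ that meet $\sigma$, is $\theta/N$. For every affine function $g$ with derivative $\dot g\neq0$ along $v$,*
$$w(\sigma,v)\le N\theta\le N\,\frac{\max_\sigma g-\min_\sigma g}{|\dot g|}.\tag{4}$$

**Proof.** The point with barycentric coordinates $\theta(-\dot\lambda_i)_+$ stays in $\sigma$ for time $\theta$. The flux of $v$ out of the facet $\lambda_i=0$ is $-N\dot\lambda_i\operatorname{vol}\sigma$. Thus the total outgoing flux is $N\operatorname{vol}\sigma/\theta$, and the mean crossing time is the volume divided by this flux. Finally, $w=1/\max_i(-\dot\lambda_i)$ and at most $N$ of the $\dot\lambda_i$ are negative. This gives the first inequality in (4), and the segment gives the second. ∎

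In particular, $|v|\,w(\sigma,v)$ lies between the smallest height of $\sigma$ and $N\operatorname{diam}\sigma$.

For a countable dense set $D\subset U$, let $\mathcal I_D$ be the countable set of piecewise constant inputs with values in $D$ and rational switching times.

**Lemma 2.** *For every triangulation $M$, $J_M\ge T^*$ almost everywhere.*

**Proof.** Take an input in $\mathcal I_D$, with flow $\phi_t$, and a hyperplane $H$. Between switching times, the map $(p,t)\mapsto\phi_t^{-1}(p)$ on $H\times\mathbb R_+$ is $C^1$, and it is critical exactly where the velocity is tangent to $H$. Its critical values form a null set by Sard's theorem. So do the images of the pairs with $t$ rational, and of those with $p$ in a second hyperplane. Hence, from almost every $x$, all trajectories with inputs in $\mathcal I_D$ meet the facet hyperplanes of the cells transversally, one at a time and at irrational times.

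Fix such an $x$ and a strategy that guarantees a cost below $T$. In the current cell, approximate the prescribed feedback by a sampled input with values in $D$ and rational sampling times. If the approximation is fine enough, blocked facets remain blocked and the denominators in (3) decrease arbitrarily little. The trajectory then leaves through the relative interior of an exit facet, in a time that exceeds the weight by arbitrarily little. Hold the last input until a rational time just after the crossing, and continue in the new cell. This produces a regular trajectory with a good word and duration below $T$. ∎

We next show that the steering assumption cannot be dropped.

**Theorem 2.** *Let $b$ be an input direction, and suppose that $h(x)+Bu\in\mathbb Rb$ for all $x\in X$ and $u\in U$. For every $\kappa\in(1,N)$ there are a grid, a formula $\mathcal F\pi$ and a nonempty open set $\Omega$ on which $0<T^*<\infty$, such that*
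$$\operatorname{vol}\{x\in\Omega: J_{M_j}(x)\le\kappa T^*(x)\}\to0$$
*for every sequence of triangulations $M_j$ with diameters tending to zero.*

**Proof.** Fix an interior point $x_0$. After possibly replacing $b$ by $-b$, the speed $s(x)=\max_u b\cdot(h(x)+Bu)$ is positive near $x_0$. Let the grid consist of one coordinate hyperplane $H$ through $x_0$ that is not parallel to $b$. Give the label $\pi$ to the side into which $b$ points, and only to that side.

Write $x=y-rb$ with $y\in H$, and let $\Omega=\{0<r<r_0,\ y\in Y\}$, where $Y$ is a small open cube in $H$ around $x_0$. Fix $\kappa'\in(\kappa,N)$. Take $\Omega$ so small that $(\kappa/\kappa')s_0\le s\le s_0$ on it, for a constant $s_0>0$. Then $0<\kappa T^*\le\kappa' r/s_0$ on $\Omega$.

Almost every line parallel to $b$ passes between cells only through relative interiors of facets. Let $q$ be a cell on such a line, outside the target, and let $q^+$ be the next cell. The adversary can always follow the line in the direction of the velocity. To reach the target from $q$, the controller must then at some point move from $q$ to $q^+$. Thus $J(q)\ge J(q^+)$. If $q$ is a simplex $\sigma\subset\Omega$, the segment of Lemma 1 gives
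$$J(q)\ge J(q^+)+\theta(\sigma,b)/s_0 .$$

For $\gamma>0$, let $E_j=\exp(-\gamma s_0J_{M_j})$, and let $I_j(r)$ be its mean over $y\in Y$. Along almost every line, $E_j$ is nondecreasing in the direction $b$. On leaving a simplex $\sigma\subset\Omega$, it jumps by at least $\gamma\theta(\sigma,b)E_j(\sigma)$. By Lemma 1, the integral of this jump over $y$ is at least $\gamma N\int_\sigma E_j\,dr\,dy$.

The simplices contained in $(r-d,r)\times Y$ cover this set up to volume $o(1)$. Summing over them and using monotonicity gives
$$I_j(r-d)\ge(1+\gamma Nd)\,I_j(r)-o(1).$$
Iterate $k$ times with $d=r/k$ and use $E_j\le1$. Letting $j\to\infty$ and then $k\to\infty$, we get $\limsup_j I_j(r)\le e^{-\gamma Nr}$ for almost every $r$.

By Markov's inequality, the fraction of $y\in Y$ with $s_0J_{M_j}\le\kappa'r$ has upper limit at most $e^{-\gamma(N-\kappa')r}$. Since $\gamma$ is arbitrary, this fraction tends to zero. Integration over $r$ finishes the proof. ∎

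Theorems 1 and 2 together settle the multi-affine case.

**Corollary 1.** *Let $h$ be multi-affine, or real analytic, on $X$, and suppose that $BU$ is not a single point. The following are equivalent:*

*(i) Some sequence of triangulations with diameters tending to zero has $J_{M_j}\to T^*$ almost everywhere, for all grids and formulas.*

*(ii) The velocities $h(x)+Bu$, $x\in X$, $u\in U$, do not all lie on one line through the origin.*

**Proof.** Fix an input direction $b$. If (ii) fails, the line is $\mathbb Rb$, and Theorem 2 excludes (i).

Suppose that (ii) holds. By analyticity, each $Z_u$ is either null or equal to $X$. The inputs with $Z_u=X$ form the intersection of $U$ with an affine subspace, possibly empty. This intersection is not all of $U$, so its complement is dense in $U$. The system is therefore steerable, and Theorem 1 applies. ∎

The next result shows that a sequence as in Theorem 1 must use unboundedly many facet directions. It applies in particular to all rectangular partitions.

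**Theorem 3.** *For every finite set $\mathcal N$ of directions there are a fully actuated system with constant drift, a grid, a formula $\mathcal F\pi$ and a nonempty open set $\Omega$ with the following property. Almost everywhere on $\Omega$, $T^*$ is finite, while the game has infinite value on any face-to-face polytopal partition that refines the grid and has facet normals in $\mathcal N$. This holds whatever feedback laws and weights are used.*

**Proof.** We may add the coordinate directions to $\mathcal N$. Choose nonparallel vectors $v,v'$ such that $n\cdot v$ and $n\cdot v'$ are nonzero and have the same sign, for every $n\in\mathcal N$. Consider $\dot x=v+u$ with $u\in[-\varepsilon,\varepsilon]^N$, where $\varepsilon$ is so small that all velocities have these signs.

Let $X$ be a large cube around $0$, let the target be a small cube around $v$, and let $\Omega$ be a much smaller ball around $0$. From almost every $x\in\Omega$, the input $u=0$ gives a regular trajectory to the target, while the ray $x+\mathbb R_+v'$ misses the target.

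A facet through which this ray leaves a cell cannot be blocked. For almost every $x$, the adversary can therefore follow the ray until it reaches a cell with an exit facet in $\partial X$. No feedback is admissible there. ∎

## 5. Control Strategy

Call a vector *generic* if its coordinates are linearly independent over $\mathbb Q$. The orientation of the grid plays no role from now on, so we rotate coordinates to make $b$ generic. Then, for every $v$, the vector $v+sb$ is generic for all but countably many $s$. A generic vector is parallel to no facet of a mesh.

A *play* on a mesh is a sequence $\sigma_0,v_0,\sigma_1,v_1,\dots$. The controller chooses the generic velocity $v_i$, and the adversary chooses $\sigma_{i+1}$ across a facet of $\sigma_i$ with $n_F\cdot v_i>0$. A *stretch* is a part $\sigma_j,\dots,\sigma_k$ of a play. Its *cost* is $W=\sum_{j\le i<k}w(\sigma_i,v_i)$. Its *displacement* $\Delta$ is the difference between any point of $\sigma_k$ and any point of $\sigma_j$.

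The following proposition is proved in Section 6.

**Proposition 1.** *There is a constant $c_N\ge2$ such that, for every integer $R\ge1$, some mesh has the following property. For every $v$ with $|v|\le R$ there are a finite set of generic velocities $v+sb$ with $|s|\le2/R$, a linear form $\tau$, a constant $C$, and a strategy from every simplex using these velocities, such that all stretches of the resulting plays satisfy*
$$|\Delta-\tau(\Delta)v|\le\tfrac2R\,\tau(\Delta)+C,\qquad W\le c(v)\,\tau(\Delta)+C.\tag{5}$$
*Here $c(v)=1+1/R$ if $\operatorname{dist}(v,\mathbb Rb)\ge1/R$, and $c(v)=c_N$ otherwise.*

We obtain $\mathcal M_R$ by scaling this mesh. It has finitely many simplices up to translation. So for each $v$ there is $r(v)\in(0,1/R]$ with the following property. A vector field that stays, on a simplex, within $r(v)$ of one of the velocities assigned to $v$ has the same blocked facets as that velocity, and at most $1+1/R$ times its weight. This property is invariant under scaling.

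Cover $\{|v|\le R\}$ by finitely many open balls with centres $v^l$ and radii $r(v^l)/2$, and put
$$\Theta=\min_l r(v^l)/R .$$
Scale the mesh down until the following are all at most $\Theta/R$: the simplex diameters, the constants $C$ of the centres $v^l$, and the changes of their forms $\tau$ between barycentres of adjacent simplices. The result is $\mathcal M_R$. It does not depend on the system, the grid or the formula.

**Proposition 2.** *Let $\xi:[0,T]\to X$ be a regular trajectory with a good word, whose input $u(t)$ takes values in the relative interior of $U$. If $x^R\to\xi(0)$, then, using constant feedbacks only,*
$$\limsup_R J_R(x^R)\le T+c_N\operatorname{meas}\{t:\dot\xi(t)\in\mathbb Rb\}.\tag{6}$$

**Proof.** Choose $u_b$ parallel to the affine hull of $U$ with $Bu_b=b$. For large $R$, all inputs $u(t)+su_b$ with $|s|\le2/R$ lie in $U$. Implied constants below depend only on the system and on $\xi$. We first ignore the grid.

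*Phases.* We play in phases and keep a clock, starting at $t_0=0$. Suppose that phase $i$ starts at clock value $t_i<T$, in a simplex with barycentre $x_i$. For large $R$ we can choose $l$ with
$$|h(x_i)+Bu(t_i)-v^l|<r(v^l)/2 .$$
Follow the strategy for $v^l$, applying the input $u(t_i)+su_b$ whenever it prescribes $v^l+sb$. End the phase at the first simplex whose barycentre $x_{i+1}$ satisfies $\Theta_i:=\tau(x_{i+1}-x_i)\ge\Theta$. Then $\Theta_i\le2\Theta$. Put $t_{i+1}=t_i+\Theta_i$.

As long as the moves of the phase form a play of the strategy for $v^l$, (5) keeps the current simplex within $O(\Theta)$ of $x_i$. On that simplex $h$ differs from $h(x_i)$ by $O(\Theta)$, which is less than $r(v^l)/2$ for large $R$. So the next move is again a move of that strategy. By induction, (5) holds throughout the phase. The phase ends, because the weights have a positive lower bound and (5) bounds their sum. We obtain
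$$x_{i+1}=x_i+\Theta_i\big(h(x_i)+Bu(t_i)\big)+O(\Theta_i/R),$$
and the phase costs at most $(1+1/R)(c(v^l)+1/R)\Theta_i$.

*Tracking and cost.* This is an Euler scheme whose step sizes and relative errors tend to zero. By Gronwall's inequality, all simplices of phase $i$ lie within $o(1)$ of $\xi(t_i)$, uniformly in $i$ and in the choices of the adversary. We stop when the clock reaches $T$.

Fix $\varepsilon>0$. Suppose that $[t_i,t_{i+1}]$ contains no switching time and contains a time with $\operatorname{dist}(\dot\xi,\mathbb Rb)>\varepsilon$. For large $R$, this phase has $c(v^l)=1+1/R$. The other phases have total length at most
$$\operatorname{meas}\{t:\operatorname{dist}(\dot\xi(t),\mathbb Rb)\le\varepsilon\}+o(1).$$
Letting $R\to\infty$ and then $\varepsilon\to0$ bounds the total cost by the right side of (6).

*The grid.* In each cell, use the input prescribed for its simplex. The weight of the cell is at most that of the simplex. Choose small disjoint time windows around the crossing times of $\xi$.

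For large $R$, outside these windows the simplices lie in the same open rectangle as $\xi$. Within a window they meet no grid hyperplane except the one crossed by $\xi$, and every vector field used crosses it strictly in the same direction as $\xi$. So the play crosses that hyperplane exactly once. If the crossing occurs inside a simplex, it adds one move of weight $O(\Theta)$.

The play never touches $\partial X$, and its word equals that of $\xi$ up to repetitions. This proves (6). ∎

**Proof of Theorem 1.** Part (a) is Lemma 2. A small change of the input of a regular trajectory moves its values into the relative interior of $U$, so (b) follows from Proposition 2.

For (c), choose a countable dense set $D$ in the relative interior of $U$ such that $Z_u$ is null for every $u\in D$. The flow maps of an input in $\mathcal I_D$ are $C^1$ diffeomorphisms. By Fubini's theorem, from almost every $x$, every trajectory in $X$ with input in $\mathcal I_D$ has $\dot\xi\in\mathbb Rb$ only on a null set of times. Since regular trajectories are stable, the inputs in $\mathcal I_D$ suffice in the infimum that defines $T^*(x)$.

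Proposition 2 now gives $\limsup J_R\le T^*$ almost everywhere. With (a), this yields $J_R\to T^*$ almost everywhere. It also shows that the indicator of $\{J_R<T\}$ converges almost everywhere to that of $\{T^*<T\}$. Dominated convergence gives the statement about volumes. ∎

**Remark 1.** For multi-affine $h$ and constant $u$, the function $n_F\cdot(h+Bu)$ is multi-affine. It can be bounded by its values at the vertices of the bounding rectangle of a cell, which gives linear inequalities in $u$. Theorem 1 also holds with these more conservative tests, since in the proof of Proposition 2 the bounding rectangle is still within $O(\Theta)$ of $x_i$.

## 6. Refinement

In this section we prove Proposition 1. The integer $R$ is fixed throughout.

### 6.1 Choice of slab directions

We first move each velocity along $b$ so that it is parallel to at most one of finitely many rational hyperplanes. Since $b$ is generic, $n\cdot b\neq0$ for every nonzero integer vector $n$.

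**Lemma 3.** *There are $\mu>0$ and nonzero $n_1,\dots,n_p\in\mathbb Z^N$, $p\ge2$, with the following property. Put $\nu_j=n_j/|n_j|$ and*
$$V_0=\{v:|v|\le R+1,\ |\nu_i\cdot v|\ge\mu\text{ for all }i\},$$
$$V_j=\{v:|v|\le R+1,\ \nu_j\cdot v=0,\ |\nu_i\cdot v|\ge\mu\text{ for all }i\ne j\}.$$
*If $|v|\le R$, the segment $v+(-1/R,1/R)b$ meets $V_0$. If also $\operatorname{dist}(v,\mathbb Rb)\ge1/R$, it meets some $V_j$ with $j\ge1$.*

**Proof.** The vectors $n/(n\cdot b)$, with $n$ integer, are dense in the hyperplane $\{a:a\cdot b=1\}$. For $a$ in this hyperplane, $v+sb$ is orthogonal to $a$ exactly when $s=-a\cdot v$.

Let $\mathcal K$ be the compact set of $v$ with $|v|\le R$ and $\operatorname{dist}(v,\mathbb Rb)\ge1/R$. Each $v\in\mathcal K$ is orthogonal to some $a$ in the hyperplane. By compactness there is a finite list of such $a$ in which every $v\in\mathcal K$ finds a member with $|a\cdot v|<1/(2R)$. Replace each member by $3N$ nearby vectors $a_j=n_j/(n_j\cdot b)$. Choose them so that any $N-1$ differences $a_i-a_j$ formed from disjoint pairs of indices are linearly independent. This is an open dense condition.

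For $v\in\mathcal K$, at least $3N$ indices satisfy $|a_j\cdot v|<1/R$. Suppose that each of them shared its value $a_j\cdot v$ with another index. Then there would be $N-1$ disjoint pairs with equal values. Their differences span $b^\perp$ and are orthogonal to $v$, contradicting $v\notin\mathbb Rb$.

So the segment contains a point that lies on exactly one hyperplane $n_j^\perp$. For every $v$, the segment also contains a point that lies on none. Both properties persist, with a positive margin, when $v$ is perturbed. Compactness gives a common margin $\mu$. ∎

Fix $\delta=\min(\mu/4,1/R)$, and fix $\eta>0$ with
$$8(R+2)\sqrt\eta\le\delta\min_j|\nu_j\cdot b|.\tag{7}$$
In particular, $4\sqrt\eta\le1/6$ and $4\sqrt\eta\le\mu/(8(R+2))$.

### 6.2 Straight meshes

For $v\neq0$, write $e=v/|v|$. We consider two inequalities for a stretch:
$$|\Delta|\le(1+\eta')\,e\cdot\Delta+C,\tag{A}$$
$$|v|\,W\le c'\,e\cdot\Delta+C.\tag{B}$$
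Inequality (A) bounds $e\cdot\Delta$ from below, so $\eta'$ and $c'$ may be increased at the expense of $C$. Both inequalities add over consecutive stretches. An extra term $\varepsilon|\Delta|$ on their right sides, with $\varepsilon$ small, can be absorbed by slightly increasing $\eta'$ and $c'$.

**Definition 3.** A mesh is *straight* if there are $\eta'<\eta$ and $C$ such that, for every generic $v$, (A) holds on all stretches of plays with constant velocity $v$.

A mesh *carries* a set $V\subset\{|v|\ge2\delta\}$ *at rate* $c$ if there are $\eta'<\eta$, $c'<c$ and $C$ with the following property. For every $v\in V$ there are a finite set of generic velocities $v+sb$, $|s|\le\delta$, and a strategy from every simplex using them, such that (A) and (B) hold on all stretches of the resulting plays.

**Lemma 4.** *Suppose that all stretches of a play satisfy (A), with $0<\eta'\le1$.*

*(i) Every stretch satisfies $|\Delta-(e\cdot\Delta)e|\le2\sqrt{\eta'}\,e\cdot\Delta+3C/\sqrt{\eta'}$.*

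*(ii) Suppose that (B) also holds and that the velocities have norm at most $2|v|$. If $\nu$ is a unit vector with $\nu\cdot e\ge4\sqrt{\eta'}$, then every stretch has at most $C_1\,\nu\cdot\Delta+C_2$ moves.*

*(iii) If the velocity is constantly $v$, then (B) holds with some constants.*

*The new constants depend only on the given ones and on the mesh.*

**Proof.** (i) Put $\alpha=e\cdot\Delta$. If $\alpha<0$, then $|\Delta|\le C$ and the claim follows. If $\alpha\ge0$, then
$$|\Delta|^2-\alpha^2\le4\eta'\alpha^2+4C\alpha+C^2\le\big(2\sqrt{\eta'}\alpha+C/\sqrt{\eta'}\big)^2.$$

(ii) By (i), $\nu\cdot\Delta\ge2\sqrt{\eta'}\alpha-O(1)$. Each move adds to $|v|W$ at least half the smallest height in the mesh. Now apply (B).

(iii) By acyclicity, no simplex is visited twice. By (A), the visited simplices that meet a slab $i\le e\cdot x\le i+1$ are within bounded distance of each other, so their number is bounded. Also by (A), $e\cdot x$ never decreases by more than $C$ along the play. A stretch therefore meets at most $\alpha+O(1)$ such slabs. Finally, $|v|w$ is bounded by Lemma 1. ∎

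Part (ii) has two consequences. The play meets a slab of given width normal to $\nu$ during boundedly many moves only. It also reaches any such slab that lies a bounded distance ahead within boundedly many moves.

**Lemma 5.** *For every $\eta'>0$ there are a set $A$ and a constant $C_A$ such that (A) holds, with $C=C_A\rho$, for every constant-velocity stretch whose simplices each lie in a cell of $G(A,\rho)$. The elements of $A$ can be chosen non-orthogonal to a prescribed nonzero vector.*

**Proof.** Two unit vectors $e,e'$ with $e\cdot e'\le1/(1+\eta')$ are strictly separated by a hyperplane $a^\perp$, where $a$ is an integer vector not orthogonal to the prescribed one. By compactness, a finite set $A$ separates all such pairs. Then $|\Delta|\le(1+\eta')e\cdot\Delta$ whenever $e$ and $\Delta$ lie in the same closed chamber of the hyperplanes $a^\perp$. In particular, $A$ spans $\mathbb R^N$.

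Let $\{\Delta:\epsilon_a\,a\cdot\Delta\ge0\text{ for all }a\in A\}$, with signs $\epsilon_a$, be a chamber that contains the velocity. The stretch crosses the hyperplanes $a\cdot x\in\rho\mathbb Z$ only in the direction $\epsilon_a a$. Hence $\epsilon_a\,a\cdot\Delta\ge-\rho$ for all $a$. The distance to a polyhedral cone is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). So $\Delta$ is within $O(\rho)$ of the chamber. There are finitely many chambers, and the claim follows. ∎

The next mesh will serve for velocities close to $\mathbb Rb$. Its rate must be independent of $R$.

**Lemma 6.** *Some straight mesh carries $V_0$ at a rate $c_N\ge 2$ that depends only on $N$.*

**Proof.** By Lemma 5, pulling a suitable $G(A,1)$ gives a straight mesh $M'$. Cut $M'$ along the hyperplanes $n_1\cdot x\in\rho\mathbb Z$ and pull again. The result is straight. Each piece produced by the cut has at most $N+3$ facets, so it is divided into at most $m_N$ simplices, where $m_N$ depends only on $N$.

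For $v\in V_0$, use a constant generic velocity $v'=v+sb$. Take $|s|\le\delta$ so small that (A) for $v'$ implies (A) for $v$, with a fixed $\eta'<\eta$. By Lemma 4(iii), a stretch visits at most $C_1(|\Delta|+1)$ simplices of $M'$, where $C_1$ does not depend on $\rho$. It crosses at most $|n_1\cdot\Delta|/\rho+1$ of the new hyperplanes. By (4), each weight is at most $N\rho/|n_1\cdot v'|$. Hence
$$W\le Nm_N\,\frac{|n_1\cdot\Delta|+C_1\rho|\Delta|}{|n_1\cdot v'|}+O(1).$$
Lemma 4(i) and (7) give $|n_1\cdot\Delta|\le\frac32|n_1\cdot e|\,e\cdot\Delta+O(1)$. Also $|n_1\cdot v'|\ge\frac34|n_1\cdot v|$. Thus (B) holds with $c'=Nm_N(2+O(\rho))$, uniformly on $V_0$. Take $\rho$ small and $c_N=3Nm_N$. ∎

### 6.3 A mesh for one velocity

**Lemma 7.** *Let $n\ne0$ be an integer vector, let $n\cdot v=0$ and $|v|\ge\mu$, and let $\varepsilon>0$. Some straight mesh carries a neighbourhood of $v$ at rate $1+\varepsilon$, by strategies for which $|n\cdot\Delta|$ is uniformly bounded on all stretches.*

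**Proof.** Take $A$ from Lemma 5, for the tolerance $\eta/2$, with $a\cdot v\ne0$ for all $a\in A$. Choose $\eta_0\in(0,\eta)$ with $4\sqrt{\eta_0}<|a\cdot e|/|a|$ for all $a\in A$. The set $A$ is used only in Step 5.

*Step 1: coordinates and constants.* Choose linear coordinates $(t,y)\in\mathbb R\times\mathbb R^{N-1}$ with
$$t=v\cdot x/|v|^2,\qquad y(v)=0,\qquad y_1=n\cdot x .$$
Put $\beta=y(b)$. Since $\beta_1\neq0$, we can make $\beta$ generic by adding multiples of $y_1$ to the other $y_i$. In Steps 1–3, "rational" and "generic" refer to these coordinates. For some $\kappa_0>0$, each direction $(1,\kappa\beta)$ with $|\kappa|\le\kappa_0$ is the direction of a velocity $v+sb$ with $|s|\le\delta/2$.

Fix a rational simplex $S\subset\mathbb R^{N-1}$ with barycentre $0$ and $2S\subset(-\frac12,\frac12)^{N-1}$. Then choose, in this order:

* an integer $K\ge2$ with $2N^24^N/K<\varepsilon/4$;
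* $r>0$ such that $S/(2K)$ contains the ball of radius $4r$ around $0$;
* $D>0$ such that every segment $y+[0,D]\beta$ passes within $r$ of $\mathbb Z^{N-1}$, which is possible by Kronecker's theorem and compactness of the torus;
* an integer $\ell$ with $\ell\kappa_0\ge2D+1/|\beta_1|$.

By Lemmas 5 and 4(i), there is an arrangement $G'$ with the following property. If a play has a constant direction $(1,\kappa\beta)$, $|\kappa|\le\kappa_0$, and moves through simplices that refine $G'$ in the slab $-\ell\le t\le0$, then it stays within $y$-distance $r$ of the line with that direction through any point of its first simplex. To obtain $G'$, first take the tolerance small, and then take the spacing to be a small reciprocal of an integer.

*Step 2: the triangulation.* Tile space by the boxes $[i,i+1]\times(z+[-\frac12,\frac12]^{N-1})$, with $i$ and $z$ integer. At the levels $t=0,1,2,3$, mark the simplices
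$$z+S/(2K),\qquad z+S/K,\qquad z+S,\qquad z+2S,$$
respectively. Repeat the marking with period $\ell+3$ in $t$. We call $-\ell\le t\le0$ and its translates the *aiming layers*.

Lift with height $0$ at the marked vertices and height $1$ at the vertices of the boxes. The convex hulls $F_1,F_2,F_3$ of consecutive marked simplices over $z$ become cells, because they are the zero sets of the convex functions in their boxes.

Next, add the vertices of the overlay of this complex with $G'$ that lie in the aiming layers. Lift with the heights (1) of $G'$, and then pull. In the aiming layers the result refines $G'$. The frustum $F_2$ receives no new vertex.

Finally, stretch the layer $1\le t\le2$ and its translates to an integer thickness $L$, translating the other layers. The result is a rational periodic triangulation. It is acyclic, since each layer is acyclic and a cycle cannot cross a hyperplane between layers.

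*Step 3: the strategy.* A *round* begins when the play enters an aiming layer from below. Translate $t$ so that this layer is $-\ell\le t\le0$, and pick a point $(-\ell,y)$ of the entry facet. Let $y^*$ be the value of $y_1$ in the first round. We maintain
$$|y_1-y^*|\le D|\beta_1|+1.\tag{8}$$

Put $\zeta=(y^*-y_1)/\beta_1$. Choose $\kappa$ with $\ell\kappa\in[\zeta,\zeta+D]$ such that $y+\ell\kappa\beta$ is within $r$ of some $z\in\mathbb Z^{N-1}$. Then $|\kappa|\le\kappa_0$ by (8), and $|z_1-y^*|\le D|\beta_1|+r$. Round $\kappa$ to a member of a fixed finite subset of $[-\kappa_0,\kappa_0]$ that gives generic directions, so that the endpoint moves by less than $r$.

Use the corresponding velocity throughout the layer. The play cannot leave downward. It cannot stay forever, since it remains in a bounded set and the triangulation is acyclic. So it leaves through a facet in $t=0$ that lies within $3r$ of $z$, and it enters $F_1$.

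In $F_1,F_2,F_3$, use one generic velocity $v+sb$ with $s$ very small, depending on $L$. The cross-sections of these frusta grow about the interior point $z$, so their lateral facets are blocked. The play therefore traverses the three frusta and starts the next round from $z+2S$. Since $r<\frac12$, (8) is preserved.

We bound the cost in $F_2$, which now occupies $1\le t\le1+L$. It has $2N$ vertices, and hence fewer than $4^N$ simplices. At most one of them contains the whole large base $z+S$. Its weight is at most $(1+\varepsilon/4)L$ when $s$ is small.

Any other simplex omits some vertex $i$ of the large base. Let $\lambda_i$ be the corresponding barycentric coordinate of $S$, and put
$$g(t,y)=1-N\lambda_i(y-z)-(t-1)/L .$$
Then $g$ vanishes at the other vertices of the large base. On the small base it takes values in $[(1-N)/K,1/K]$. Its derivative along $v$ is $-1/L$. By (4), the simplex has weight at most $2N^2L/K$ when $s$ is small. So $F_2$ costs at most $(1+\varepsilon/2)L$.

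Thus a round advances $t$ by $L+O(1)$, changes $y$ by $O(1)$, and costs at most $(1+\varepsilon/2)L+O(1)$. These implied constants do not depend on $L$. Recall that $e\cdot\Delta=|v|\,t(\Delta)$. For large $L$, (A) and (B) therefore hold on all stretches, with $\eta'=\eta_0/2$, $c'=1+2\varepsilon/3$ and a constant $C$ that accounts for incomplete rounds. By (8), $n\cdot\Delta$ is bounded.

*Step 4: perturbation.* Replace the coordinate forms $t,y_2,\dots,y_{N-1}$ by nearby rational forms, keeping $y_1=n\cdot x$. The triangulation becomes a mesh in the original coordinates. Replace $v$ by any nearby $v'$, and each of the finitely many values of $s$ by a nearby value that makes $v'+sb$ generic.

There are finitely many simplices up to translation, and no velocity in Step 3 is parallel to a facet. So the plays are combinatorially unchanged, and weights and displacements change by arbitrarily small relative amounts. Hence (A) and (B) hold with $\eta_0$ and $1+3\varepsilon/4$, uniformly for $v'$ in a neighbourhood of $v$. The quantity $n\cdot\Delta$ is still bounded.

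*Step 5: straightening.* Cut the mesh along $G(A,P)$, for a large integer $P$, and pull. The result is straight by Lemma 5. Each cut simplex is divided into boundedly many pieces of bounded weight, independently of $P$. In each piece, use the velocity prescribed for the whole simplex. By acyclicity, the new plays project to plays of Step 4.

By (A), a stretch meets $O(1+|\Delta|/P)$ of the cutting hyperplanes. By Lemma 4(ii) and the choice of $\eta_0$, it meets each of them during $O(1)$ moves. The extra cost is therefore $O(1+|\Delta|/P)$, and the rate stays below $1+\varepsilon$ for large $P$.

Fix such a $P$. From an arbitrary initial simplex, use a constant generic velocity $v'+sb$ with $s$ small until the play enters an aiming layer from below. The normal of these layers is close to $e$, so straightness and Lemma 4 bound the number of moves needed. This initial part changes only the constants. ∎

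### 6.4 Combining meshes

Let $M_0,\dots,M_l$ be meshes, let $n\neq0$ be an integer vector, and let $d\ge1$ and $P>ld$ be integers. The *seams* are the hyperplanes $n\cdot x=kP+id$, with $k\in\mathbb Z$ and $0\le i\le l$. For $i\ge1$, assign $M_i$ to the slabs
$$kP+(i-1)d\le n\cdot x\le kP+id .$$
Assign $M_0$ to the remaining slabs.

**Lemma 8.** *There is a mesh $M^P$ whose simplices each lie in one slab, and which refines in every slab the mesh assigned to it. Simplices that meet no seam are not subdivided. The others are divided into a number of pieces that is bounded independently of $P$.*

**Proof.** The meshes are rational and periodic. So one arrangement $G=G(A,\rho)$, independent of $P$, contains all their facet hyperplanes and all hyperplanes $n\cdot x\in\mathbb Z$.

Intersect each slab with its mesh. All vertices of the resulting complex are vertices of $G$. Add the vertices of $G$ that lie on the two bounding seams, and lift with the heights $\chi$ of (1).

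A face that lies in a seam is a union of faces of $G$, and all their vertices are present. So the lifted convex function equals $\chi$ on this face. Both sides of a seam therefore induce on it the same subdivision, namely that of $G$. The slabs fit together into a rational periodic complex. It is acyclic, because each slab is acyclic and a cycle cannot cross a seam. Pulling gives $M^P$.

A simplex that meets no seam receives no new point. Every vertex of $M^P$ is a vertex of $G$, which bounds the number of pieces of the other simplices. ∎

**Lemma 9.** *Let $n=n_j$ and $\nu=\nu_j$, and let $M_0,\dots,M_l$ be straight. Let $V\subset\{\mu\le|v|\le R+1\}$. If $d$ is large enough, and then $P$ is large enough, the following hold.*

*(i) $M^P$ is straight.*

*(ii) If $M_0$ carries $V$ at rate $c$ and $|\nu\cdot v|\ge\mu$ on $V$, then $M^P$ carries $V$ at rate $c$.*

*(iii) If $V\subset n^\perp$ and some $M_i$, $i\ge1$, carries $V$ at rate $c$ with $|n\cdot\Delta|$ uniformly bounded, then $M^P$ carries $V$ at rate $c$.*

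**Proof.** (i) A constant-velocity play crosses the seams in one direction only. A stretch therefore splits into $O(1+|\Delta|/P)$ parts, each in one slab. Each part projects to a stretch on the assigned mesh, so it satisfies (A). Adding the parts gives (A) with an extra term $O(1+|\Delta|/P)$. This term is absorbed for large $P$.

(ii) In the slabs of $M_1,\dots,M_l$, use a constant generic velocity $v+sb$ with $|s|\le\delta$. On entering a slab of $M_0$, or on starting in one, start the strategy of $M_0$ from the simplex of $M_0$ that contains the current simplex. Use the prescribed velocity in all pieces of a subdivided simplex. Since $\delta\le\mu/4$, all these velocities cross the seams in the same direction.

By (7) and Lemma 4, crossing a slab of $M_i$, $i\ge1$, takes boundedly many moves. By Lemma 4(ii), the play in a slab of $M_0$ makes boundedly many moves in simplices of $M_0$ that meet a seam. By Lemmas 8 and 1, all these moves have bounded total cost on $M^P$. The remaining moves have their original weights.

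So each part of a stretch that lies in one slab satisfies (A) and (B), with the values $\eta',c'$ of $M_0$ and a constant independent of $P$ and $v$. We add the parts as in (i).

(iii) Take $d$ so large that a play of the strategy on $M_i$ never meets a seam if its first simplex meets the middle hyperplane of a slab of $M_i$. Fix $P$ as in (i). From any simplex, use a constant generic velocity $v'=v+sb$ with $\delta/2\le s\le\delta$. By (7),
$$\frac{|\nu\cdot v'|}{|v'|}\ge\frac{\delta\,|\nu\cdot b|}{2(R+2)}\ge4\sqrt\eta .$$
By (i) and Lemma 4, the play meets such a middle hyperplane within boundedly many moves. From then on, follow the strategy on $M_i$. The initial part changes only the constant $C$. ∎

**Proof of Proposition 1.** Start with the mesh of Lemma 6, and treat $j=1,\dots,p$ in turn. Suppose that the current mesh $M_0$ is straight, carries $V_0$ at rate $c_N$, and carries $V_1,\dots,V_{j-1}$ at rate $1+1/R$.

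Cover the compact set $V_j$ by finitely many neighbourhoods from Lemma 7, with $n=n_j$ and $\varepsilon=1/R$. Let $M_1,\dots,M_l$ be the corresponding meshes. We have $|\nu_j\cdot v|\ge\mu$ on $V_0,\dots,V_{j-1}$. So Lemma 9 gives a straight mesh that carries these sets at the same rates, and that also carries $V_j$ at rate $1+1/R$.

Consider the final mesh, and let $|v|\le R$. By Lemma 3, some $\tilde v\in v+(-1/R,1/R)b$ is carried at rate $c(v)$. Its strategy uses velocities $v+sb$ with $|s|\le2/R$. Put $\tau(\Delta)=\tilde v\cdot\Delta/|\tilde v|^2$. Then (B) gives the second inequality in (5). By Lemma 4(i) and (7),
$$|\Delta-\tau(\Delta)\tilde v|\le\tau(\Delta)/R+O(1).$$
Since $|\tilde v-v|\le1/R$ and $\tau(\Delta)$ is bounded below, the first inequality in (5) follows. ∎

## 7. Case Study

The effect of a frustum can be computed exactly in the plane. Take the velocity $(1,0)$ and the trapezoid with vertices $(0,\pm1/K)$ and $(L,\pm1)$, where $K>1$. A diagonal divides it into two triangles, with weights $2L/(K+1)$ and $L$. The certified crossing time is
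$$L\Big(1+\frac2{K+1}\Big).$$
As $K\to1$, the trapezoid becomes a rectangle and the bound tends to $2L$, which is the factor $N$ of Theorem 2. As $K\to\infty$, the bound tends to the true time $L$. The entrance then becomes small, and the input is needed to hit it.

Now consider the example of Aydin Gol and Belta (2012),
$$\dot x_1=-x_1+x_1x_2+u,\qquad \dot x_2=-x_2+x_1x_2+u,$$
on $[-2,2]^2$ with $|u|\le1$. For their specification and deadline, they report certified areas of $5.25$ with deterministic transitions and $7.62$ with nondeterministic ones.

The system is not controllable, since $x_1-x_2$ decays independently of the input. However, its velocity is parallel to $b=(1,1)/\sqrt2$ only on the diagonal $x_1=x_2$, so it is steerable. By Theorem 1, the sets certified on $\mathcal M_R$ converge in area to $\{T^*<T\}$, for this specification and for every other one. We have not computed these areas.

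## 8. Conclusion

For steerable systems with $C^1$ drift and a constant input matrix, sign conditions on facets and sums of worst-case exit times recover the minimum time for co-safe specifications almost everywhere. One sequence of triangulations serves all such systems with a given input direction. For multi-affine systems whose input has an effect, the only obstruction to convergence is that all velocities lie on one line.

The construction uses compactness and several separated scales. It gives no useful bound on the number of simplices, and the triangulations are not nested. The number of cells needed for a given accuracy remains open, as does the case of state-dependent input directions.

## References

F. Ancona and A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Annales de l'Institut Henri Poincaré C*, 24:279–310, 2007.

E. Aydin Gol and C. Belta. Time-constrained temporal logic control of multi-affine systems. arXiv:1203.5683, 2012.

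C. Belta and L.C.G.J.M. Habets. Controlling a class of nonlinear systems on rectangles. *IEEE Transactions on Automatic Control*, 51:1749–1759, 2006.

C. Belta, V. Isler, and G.J. Pappas. Discrete abstractions for robot motion planning and control in polygonal environments. *IEEE Transactions on Robotics*, 21:864–874, 2005.

E. Boczko, W.D. Kalies, and K. Mischaikow. Polygonal approximation of flows. *Topology and its Applications*, 154:2501–2520, 2007.

J.A. De Loera, J. Rambau, and F. Santos. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

H. Edelsbrunner. An acyclicity theorem for cell complexes in $d$ dimensions. *Combinatorica*, 10:251–260, 1990.

L.C.G.J.M. Habets, P.J. Collins, and J.H. van Schuppen. Reachability and control synthesis for piecewise-affine hybrid systems on simplices. *IEEE Transactions on Automatic Control*, 51:938–948, 2006.

A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

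M. Kloetzer and C. Belta. A fully automated framework for control of linear systems from temporal logic specifications. *IEEE Transactions on Automatic Control*, 53:287–297, 2008.

O. Kupferman and M.Y. Vardi. Model checking of safety properties. *Formal Methods in System Design*, 19:291–314, 2001.

Z. Lin and M.E. Broucke. Triangulations, subdivisions, and covers for control of affine hypersurface systems on polytopes. arXiv:0912.3951, 2009.

J. Liu. Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications. arXiv:1903.06368, 2019.

O. Maler and G. Batt. Approximating continuous systems by timed automata. In *Formal Methods in Systems Biology*, pages 77–89. Springer, 2008.

M. Mazo and P. Tabuada. Symbolic approximate time-optimal control. *Systems and Control Letters*, 60:256–263, 2011.

G. Reissig and M. Rungger. Symbolic optimal control. *IEEE Transactions on Automatic Control*, 64:2224–2239, 2019.

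B. Roszak and M.E. Broucke. Necessary and sufficient conditions for reachability on a simplex. *Automatica*, 42:1913–1918, 2006.
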